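# Constant Arrival Intensities for a Single-Server Queue in Heavy Traffic: A Sharp Performance Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much state feedback can save in the arrival-intensity control problem of Xie and Yin, which balances a decreasing running cost against a penalty for server idleness. Consider the limiting diffusion control problem (DCP), with nonnegative controls, linear abandonment, and any nonnegative, convex, nonincreasing running cost. If the system starts empty, the best constant control costs at most $K=1.0718\ldots$ times the optimum. The constant $K$ is explicit, and no smaller constant is valid for all parameters. From a large initial offered waiting time $x$, the worst-case ratio has exact order $x^{\alpha(\alpha+\theta)/(\theta(2\alpha+\theta))}$, where $\alpha$ is the discount rate and $\theta$ is the abandonment parameter. Deterministic time-dependent controls, however, stay within a factor that depends only on $\alpha/\theta$. For initially empty queues with general service and patience times in heavy traffic, the factor $K$ holds asymptotically against all nonanticipating nonnegative controls.

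**Keywords:** Arrival-intensity control, Offered waiting time, Static policy, Reflected Ornstein–Uhlenbeck process, Legendre–Fenchel transform

**MSC Classification:** 60K25, 93E20, 90B22

## 1 Introduction

This paper is about the value of observing a queue. In the single-server model of Xie and Yin [14], customers are impatient and a manager may reduce the arrival intensity below its critical level. A reduction saves operating cost but makes idleness more likely. The optimal policy in heavy traffic is a feedback function of the offered waiting time. We ask how much is lost by a manager who fixes one intensity and never looks at the system.

### 1.1 Motivation

The offered waiting time depends on the service requirements and patience times of everyone in the queue, so it is expensive to monitor. The optimal feedback must also be computed from a nonlinear Hamilton–Jacobi–Bellman (HJB) equation. A constant intensity needs no monitoring and is found by a convex minimization in one variable.

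In [14, Appendix D], the optimal feedback is compared by simulation with four constant controls in one instance. This leaves open whether the advantage of feedback is bounded over all instances, and what the bound would be.

### 1.2 Contributions

All results concern nonnegative controls and continuous, nonnegative, convex, nonincreasing running costs. This includes every DCP considered in [14].

First, we find the worst-case ratio between the best constant control and the optimal control for an initially empty DCP. It equals $K=1.0718\ldots$ (Theorem 1). Feedback therefore saves less than $6.71\%$, whatever the cost function and parameters.

Second, we treat a positive initial state (Theorem 3). We find the exact order of growth of the worst-case ratio for fixed $\alpha/\theta$. We also show that a deterministic schedule removes this growth, so an unbounded advantage comes from varying the control over time and requires no observation.

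Finally, we transfer the factor $K$ to initially empty queues in heavy traffic (Theorem 4). The competing controls may use the whole history and need not converge.

### 1.3 Literature Review

The closest work is [14], which solves the DCP and proves asymptotic optimality of its feedback, using the diffusion limit of Lee and Weerasinghe [9]. Related rate-control problems are solved in [2, 6, 7].

Universal guarantees for simple policies are known in other models. Axsäter [3] bounds the loss from using the deterministic order quantity in a stochastic inventory system. For Erlang loss systems with regular valuations, static pricing earns at least $15/19$ of the optimal revenue [5]. Elmachtoub and Shi [15] extend this to several classes and general service times. For Markovian queues with a congestion cost, Bergquist and Elmachtoub [4] obtain at least half of the optimal profit with one price and an occupancy cutoff. That cutoff requires observing the queue, and without it the performance can be arbitrarily poor. The asymptotic advantage of dynamic arrival control under congestion costs is studied in [8, 10].

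The regular-valuation guarantees in [4, 5, 15] apply Jensen's inequality to an average of the optimal stationary rates. They do not cover the present discounted problem, and our argument is different. We first reduce to running costs with a single kink, in the spirit of the triangular revenue curves of auction theory [1]. We then interpolate between the cases of no abandonment and no discounting. The formulas for constant controls are classical in nature (cf. [13]), and the inequalities in Lemma 2 are of the Mills-ratio type studied in [11, 12].

### 1.4 Organization

Section 2 describes the queueing control problem (QCP). Section 3 states the results for the DCP, and Section 4 returns to the queues. Section 5 concludes. Proofs are in Appendices A–C.

**Notation.** We write $a^+=\max\{a,0\}$ and $a\wedge b=\min\{a,b\}$. The relation $A\lesssim B$ means $A\le MB$ for a constant $M$ depending only on $\alpha/\theta$. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

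## 2 Stochastic Model

### 2.1 A Sequence of Queueing Systems

The $n$th system starts empty and serves customers in order of arrival. Arrivals have intensity $n-\sqrt n\,u_n(t)$. The control $u_n$ may be any process with values in $[0,\sqrt n]$ that is predictable with respect to the history of arrival, service and patience times.

Each arrival brings a service time distributed as $v/n$ and a patience time with distribution function $F_n$. These are independent of each other and of the past, with $\mathbb Ev=1$ and $\mathbb Ev^2=\sigma^2<\infty$. A customer adds work exactly when its patience exceeds the offered waiting time $V_n$ that it finds. Set
$$\hat V_n=\sqrt n\,V_n,\qquad \hat L_n(t)=\sqrt n\int_0^t\mathbf 1_{\{V_n(r)=0\}}\,dr .$$

### 2.2 QCP Formulation

Let $\mathcal C$ be the class of continuous, convex, nonincreasing functions $C:[0,\infty)\to[0,\infty)$. The costs in [14] form the subclass $\mathcal C_0$ of twice continuously differentiable $C$ with $C''>0$ and $C(\infty)=0$. For $\alpha,p>0$, define
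$$J_n(u_n)=\mathbb E\int_0^\infty e^{-\alpha t}\big(C_n(u_n(t))\,dt+p\,d\hat L_n(t)\big),\qquad J_n^*=\inf_{u_n}J_n(u_n).$$

**Assumption 1.** The functions $C_n$ are continuous and nonnegative. For some $\theta>0$ and $C\in\mathcal C$, we have $\sqrt nF_n(x/\sqrt n)\to\theta x$ and $C_n\to C$, locally uniformly on $[0,\infty)$.

## 3 Diffusion Control Problem (DCP)

### 3.1 Problem Formulation

For $\sigma,\theta,\alpha,p>0$ and $C\in\mathcal C$, the state and cost are
$$X(t)=x+\sigma W(t)-\int_0^t\big(u(r)+\theta X(r)\big)dr+L(t),$$
$$J(x,u)=\mathbb E\int_0^\infty e^{-\alpha t}\big(C(u(t))\,dt+p\,dL(t)\big).$$
Here $W$ is a Brownian motion on some filtered probability space, and $L$ is the regulator at the origin. An admissible control is nonnegative, progressively measurable and locally integrable. Define
$$V(x)=\inf_uJ(x,u),\qquad S(x)=\inf_{a\ge0}J(x,a),\qquad R(x)=\sup_{C\in\mathcal C}\frac{S(x)}{V(x)},$$
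where $a$ denotes the constant control $u\equiv a$.

### 3.2 Analysis of Constant Controls

Our main result involves the constant
$$K=\sup_{0<s,\gamma\le1}\frac{2s+\gamma^{-1}-\gamma}{\sqrt{\gamma^2+2s^2+s^4}+\gamma^{-1}-\gamma}.\tag{1}$$

**Theorem 1.** *We have $1.0718<K\le1.0719$. For all $\sigma,\theta,\alpha,p>0$:*

*(i) $S(0)\le K\,V(0)$ for every $C\in\mathcal C$.*

*(ii) $R(0)\ge K\sqrt{\alpha/(\alpha+\theta)}$, even if the supremum defining $R$ is restricted to $\mathcal C_0$.*

*In particular, $K$ is the smallest constant for which (i) holds for all parameters.*

The proof is in Appendix A. To prepare for it, put $\kappa=\alpha+\theta$ and $\lambda=\sigma/\sqrt{2\kappa}$. Substitute
$$X(t)=\lambda\tilde X(\kappa t),\qquad u(t)=\lambda\kappa\,\tilde u(\kappa t),\qquad \tilde C(\tilde u)=\frac{C(\lambda\kappa\tilde u)}{p\lambda\kappa}.$$
This divides all costs by $p\lambda$ and preserves $\alpha/\theta$. Hence, in the rest of this subsection and in Appendices A and B, we assume
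$$\sigma^2=2,\qquad p=1,\qquad \alpha+\theta=1.\tag{2}$$

For real $z,a$ and integers $k\ge-1$, define
$$I_k(z)=\int_0^\infty t^{k+\alpha/\theta}e^{-(zt+t^2/2)/\theta}dt,\qquad g_a(x)=\frac{I_{-1}(a+\theta x)}{I_0(a)},$$
$$m(z)=\frac{I_1(z)}{I_0(z)},\qquad \ell(z)=z+m(z).$$

**Lemma 2.** *Under (2), $J(x,a)=C(a)/\alpha+g_a(x)$ and $\alpha g_a(0)=\ell(a)$. The function $\ell$ is convex and nondecreasing on $\mathbb R$. For $z\ge0$,*
$$\tfrac12\le\ell'<1,\qquad \ell m=\alpha+\theta\ell'<1,\qquad \frac1m-(1+\theta)m\le z\le\frac1m-m.\tag{3}$$

The best constant control from the empty state is therefore any
$$a^*\in\operatorname*{arg\,min}_{a\ge0}\{C(a)+\ell(a)\}.\tag{4}$$

The proof of Theorem 1 replaces $C$ by the positive part of a supporting line at $a^*$. This leaves $S(0)$ unchanged and cannot increase $V(0)$. The new problem has an optimal threshold policy, whose cost we estimate by two first-integral relations for the HJB equation.

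**Example 1.** Under (2), take $C(u)=c(\bar u-u)^+$ with $c=1/(1+0.784^2)\approx0.619$ and $\bar u=1/0.482-0.482\approx1.593$. Appendix A shows that $S(0)/V(0)>1.0718$ for all sufficiently small $\theta$.

**Remark 1.** The algorithm of [14] begins with a grid search for the curvature $r^*=V''(0)$. In the original units, the HJB equation gives $\frac{\sigma^2}{2}r^*=\alpha V(0)-\min_{u\ge0}\{C(u)+pu\}$. Thus $S(0)/K\le V(0)\le S(0)$ brackets $r^*$ in advance.

### 3.3 Dependence on the Initial State

Let $D(x)$ be the infimum of $J(x,u)$ over deterministic, possibly time-dependent, admissible controls. The next result is stated in the original units and proved in Appendix B.

**Theorem 3.** *For all $\sigma,\theta,\alpha,p>0$ and $x\ge0$:*

*(i) $R(x)\le K\exp\big(2\alpha x/(\sigma\sqrt{\alpha+\theta})\big)$.*

*(ii) $R(x)\asymp\big(1+x\sqrt{\alpha+\theta}/\sigma\big)^\beta$, where $\beta=\dfrac{\alpha(\alpha+\theta)}{\theta(2\alpha+\theta)}$.*

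*(iii) $D(x)\lesssim V(x)$ for every $C\in\mathcal C$.*

The bound in (i) tends to $K$ at every fixed initial state as the discount rate vanishes.

## 4 Asymptotic Performance

Let $a^*$ be the constant (4), expressed in the original units. In the $n$th system it prescribes Poisson arrivals of rate $n-\sqrt n\,a^*$.

**Theorem 4.** *Under Assumption 1, the initially empty systems of Section 2 satisfy*
$$\lim_{n\to\infty}J_n(a^*)=S(0),\qquad \limsup_{n\to\infty}\frac{J_n(a^*)}{J_n^*}\le K.$$
*No constant smaller than $K$ is valid for all such sequences of systems.*

The proof, in Appendix C, applies the generator of the queue to the value function of the threshold problem.

## 5 Conclusions

For an initially empty system in the heavy-traffic model of [14], one well-chosen intensity is within $7.19\%$ of optimal, and (1) is the exact worst-case ratio. A large initial backlog can make constant controls poor, but a schedule fixed in advance restores a bound depending only on $\alpha/\theta$. We have not determined $R(0)$ exactly for a fixed value of $\alpha/\theta$. The results also do not cover holding costs or negative controls.

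## Appendix A Proof of Theorem 1

### A.1 Preliminaries and Proof of Lemma 2

Write $\mathcal L_uf=f''-(u+\theta x)f'-\alpha f$. Let $f\in C^2[0,\infty)$ be bounded with $-1\le f'\le0$. By Itô's formula,
$$e^{-\alpha t}f(X(t))-\int_0^te^{-\alpha r}\big(\mathcal L_{u(r)}f(X(r))\,dr+f'(0)\,dL(r)\big)\tag{5}$$
is a martingale. Suppose that $\mathcal L_uf+C(u)\ge0$ for all $u,x\ge0$. Then every admissible control and every $T\ge0$ satisfy
$$\mathbb E\int_T^\infty e^{-\alpha t}\big(C(u(t))\,dt+dL(t)\big)\ge e^{-\alpha T}\,\mathbb Ef(X(T)).\tag{6}$$
In particular, $V\ge f$. Equality holds in (6) if $f'(0)=-1$ and the control makes $\mathcal L_uf+C(u)$ vanish.

Put $\Lambda(t)=\int_0^te^{\theta r}dL(r)$. Skorokhod's formula, applied to $e^{\theta t}X(t)$, gives
$$\Lambda(t)=\sup_{t'\le t}\Big(\int_0^{t'}e^{\theta r}\big(u(r)\,dr-\sqrt2\,dW(r)\big)-x\Big)^+,\qquad \int_0^Te^{-\alpha t}dL(t)=\int_0^\infty e^{-t}\Lambda(t\wedge T)\,dt.\tag{7}$$
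So the idleness cost is convex and nondecreasing in the control, even when negative values are allowed.

*Proof of Lemma 2.* Differentiation and integration by parts give
$$\theta I_k'=-I_{k+1},\qquad I_{k+2}+zI_{k+1}=(1+k\theta)I_k.$$
The case $k=-1$ yields $\mathcal L_ag_a=0$, $g_a'(0)=-1$ and $\ell=\alpha I_{-1}/I_0$. By (5), $g_a(x)$ is the idleness cost of the constant control $a\in\mathbb R$. By (7), $\ell$ is convex and nondecreasing.

The case $k=0$ yields
$$\theta m'=m^2-I_2/I_0=m^2+zm-1.\tag{8}$$
The middle expression is negative by the Cauchy–Schwarz inequality. Hence $\ell'<1$ and $\ell m=\alpha+\theta\ell'<1$. Differentiating this identity gives
$$\ell'm-(1-\ell')\ell=\theta\ell''\ge0.$$
For $z\ge0$ we have $\ell\ge m$, so $\ell'\ge\frac12$. Also $\ell m\ge\ell'$, so $1-\ell'\le\ell'm/\ell\le m^2$. Therefore $1-\theta m^2\le(z+m)m\le1$, which is the last part of (3). ∎

### A.2 The Legendre–Fenchel Transform of the Idleness Cost

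For $c\in[\frac12,1)$, let $s=\sqrt{(1-c)/c}\in(0,1]$, so that $1/c=1+s^2$. Define
$$\Gamma(c)=\inf_{z\in\mathbb R}\{\ell(z)-cz\},\qquad \psi(s)=\tfrac32s^2-2s^3+0.516\,(1+s^2)^2.$$

**Lemma 5.** $\Gamma(c)/c\le2\alpha s+\theta\min\{2s,\psi(s)\}$.

*Proof.* Fix $\zeta>0$ and put $\mu(x)=m(\zeta-2s+\theta x)$. By (8) and $\mu^2\ge2s\mu-s^2$,
$$\mu'\ge(\zeta+\theta x)\mu-(1+s^2).$$
Multiply by $e^{-\zeta x-\theta x^2/2}$ and integrate over $[0,\infty)$. Since $\mu$ is bounded, this gives
$$m(\zeta-2s)\le(1+s^2)\int_0^\infty e^{-\zeta x-\theta x^2/2}dx.$$
Taking $z=\zeta-2s$ in the definition of $\Gamma$, we obtain
$$\Gamma(c)/c\le G(\zeta,\theta):=s^2(\zeta-2s)+(1+s^2)^2\int_0^\infty e^{-\zeta x-\theta x^2/2}dx.$$

The function $G$ is jointly convex in $(\zeta,\theta)$, and $G(\zeta_0,0)=2s$ for $\zeta_0=s+1/s$. Choosing $\zeta=\alpha\zeta_0+\theta\zeta_1$ gives $\Gamma(c)/c\le2\alpha s+\theta G(\zeta_1,1)$ for every $\zeta_1>0$.

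Finally, $G(\zeta_0,1)\le G(\zeta_0,0)=2s$. Also $G(\frac32,1)\le\psi(s)$, because the Gaussian Mills ratio at $\frac32$ is $\int_0^\infty e^{-3x/2-x^2/2}dx=0.5158\ldots$. ∎

### A.3 Running Costs with One Kink

**Lemma 6.** *Let $H(u)=c(\bar u-u)^+$ with $c=1/(1+s^2)\in[\frac12,1)$ and $\bar u\ge0$. The value function $f$ for the running cost $H$ is $C^2$, convex and decreasing, and $f$ and $f''$ vanish at infinity. It satisfies*
$$f'(0)=-1,\qquad \mathcal L_0f\le0,\qquad \mathcal L_uf+H(u)\ge0\quad(u\ge0).$$
*With $B=f''(0)/c$, we have $\alpha f(0)=c(B+\bar u)$. Moreover, there is $\gamma\in(0,1]$ such that*
$$\gamma^2+2s^2+\alpha s^4\le B^2\le\gamma^2+2s^2+s^4,\tag{9}$$
$$\gamma^{-1}-\gamma-\theta B\le\bar u\le\gamma^{-1}-\gamma.\tag{10}$$

*Proof. Construction.* For a trial threshold $b\ge0$, set
$$f(x)=c\,\frac{I_{-1}(\bar u+\theta x)}{I_0(\bar u+\theta b)},\qquad x\ge b.$$
Then $\mathcal L_{\bar u}f=0$ on $[b,\infty)$, $f'(b)=-c$ and $f''(b)=c\gamma$, where $\gamma=m(\bar u+\theta b)$. By (3), $\gamma\le1$.

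Extend $f$ to $[0,b]$ by solving $\mathcal L_0f+c\bar u=0$ with the same $f(b)$ and $f'(b)$. The two equations agree at $b$, so $f\in C^2$. Put $w=-f'$ and $q=f''$. On $[0,b]$,
$$q=\alpha f-\theta xw-c\bar u,\qquad q'=\theta xq-w.\tag{11}$$
Thus $(e^{-\theta x^2/2}q)'=-e^{-\theta x^2/2}w$ and $w'=-q$. Moving backward from $b$, we see that $q>0$ and $w\ge c$ on $[0,b]$. Subtracting the first identity in (11) at $b$ from that at $x$ gives
$$q(x)=c\gamma+\alpha\int_x^bw+\theta\big(bc-xw(x)\big).\tag{12}$$

If $w(0)\le1$, then (12) gives $q(x)\ge\theta(bc-x)$, and so $1\ge\int_0^{bc}q\ge\theta b^2c^2/2$. Hence $w(0)>1$ for large $b$. Since $w(0)$ is continuous in $b$ and equals $c$ at $b=0$, we can fix $b>0$ with $w(0)=1$.

*Verification.* The expression $uw+H(u)$ is minimized at $u=0$ when $w\ge c$, and at $u=\bar u$ when $0\le w\le c$. Therefore $\min_{u\ge0}\{\mathcal L_uf+H(u)\}=0$. The minimizing feedback $\bar u\mathbf 1_{\{x>b\}}$ is bounded, so its state equation has a weak solution by Girsanov's theorem. By (6), $f$ is the value function. Also $\mathcal L_0f=-\bar u(w\wedge c)\le0$, and (11) at $0$ gives $\alpha f(0)=c(B+\bar u)$.

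*Estimates.* On $[0,b]$, (11) implies
$$(e^{-\theta x^2/2}q')'=(1+\theta)e^{-\theta x^2/2}q>0.$$
By (3), $q'(b-)=c(\theta b\gamma-1)<0$. Hence $q$ decreases on $[0,b]$, and $xq(x)\le\int_0^xq=1-w(x)$. It follows that
$$0\le(q^2-w^2)'=2\theta xq^2\le\theta\big((1-w)^2\big)'.$$
Integrating over $[0,b]$ gives
$$0\le c^2\gamma^2+1-c^2-c^2B^2\le\theta(1-c)^2.$$
Dividing by $c^2$ proves (9).

At $x=0$, (12) and $w\ge c$ give $B\ge\gamma+b$. By (3) at $z=\bar u+\theta b$,
$$\gamma^{-1}-\gamma\ge\bar u\ge\gamma^{-1}-(1+\theta)\gamma-\theta b\ge\gamma^{-1}-\gamma-\theta B.$$
This is (10). ∎

### A.4 Two Elementary Inequalities

Write $\delta=K-1$, $\rho_0=\sqrt{\gamma^2+2s^2}$ and $\rho_1=\sqrt{\gamma^2+2s^2+s^4}$.

**Lemma 7.** *We have $1.0718<K\le1.0719$. For $s,\gamma\in(0,1]$,*
$$K\rho_1+\delta(\gamma^{-1}-\gamma)\ge2s,\tag{13}$$
$$\rho_0-\delta(\rho_1-\rho_0)+\delta(\gamma^{-1}-\gamma)\ge\min\{2s,\psi(s)\}.\tag{14}$$

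*Proof.* At $(s,\gamma)=(0.784,0.482)$ the ratio in (1) is $1.071802\ldots$. For the upper bound, let $k=1.0719$. The Cauchy–Schwarz inequality gives $k\rho_1\ge s\sqrt{2+s^2}+\sqrt{k^2-1}\,\gamma$, and $\sqrt{k^2-1}>0.3859$. Therefore
$$k\rho_1+(k-1)(\gamma^{-1}-\gamma)\ge s\sqrt{2+s^2}+0.314\gamma+0.0719\gamma^{-1}>s\sqrt{2+s^2}+0.3005.$$
The concave function $2s-s\sqrt{2+s^2}$ is largest at $s^2=(\sqrt5-1)/2$, where it equals $((\sqrt5-1)/2)^{5/2}<0.3003$. So the displayed expression exceeds $2s$, which proves $K\le k$. Inequality (13) restates (1).

For (14), the Cauchy–Schwarz inequality gives $\rho_0\ge0.4\gamma+\sqrt{1.68}\,s$. The bounds on $\delta$ give
$$(0.4-\delta)\gamma+\frac\delta\gamma\ge2\sqrt{\delta(0.4-\delta)}>0.307,\qquad \delta(\rho_1-\rho_0)\le\frac{\delta s^3}{2\sqrt2}\le0.026s^3.$$
Thus the left side of (14) is at least $h(s)=0.307+1.296s-0.026s^3$.

For $s\le0.4$ we have $h(s)\ge2s$. For $0.4\le s\le1$, put $t=s-0.8\in[-0.4,0.2]$. Expansion gives the exact identity
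$$h(s)-\psi(s)=(0.0066544-0.021888\,t)+t^2\,(0.22416+0.3228\,t-0.516\,t^2).$$
Both bracketed functions are concave and are positive at $t=-0.4$ and $t=0.2$. Hence $h\ge\psi$ on this interval. ∎

### A.5 Completion of the Proof

*Proof of Theorem 1(i).* Let $a^*$ be as in (4). Set $c=\ell'(a^*)\in[\frac12,1)$ and $\bar u=a^*+C(a^*)/c$. For $u\ge0$ and $t\downarrow0$, optimality of $a^*$ and convexity of $C$ give
$$0\le(C+\ell)\big(a^*+t(u-a^*)\big)-(C+\ell)(a^*)\le t\big(C(u)-C(a^*)+c(u-a^*)\big)+o(t).$$
Since $C\ge0$, it follows that $C(u)\ge H(u):=c(\bar u-u)^+$. Hence $V\ge f$, with $f$ from Lemma 6. Convexity of $\ell$ on $\mathbb R$ gives $\Gamma(c)=\ell(a^*)-ca^*$, so
$$\alpha S(0)=c\bar u+\Gamma(c).$$
Because $\alpha f(0)=c(B+\bar u)$, it suffices to prove $KB+\delta\bar u\ge\Gamma(c)/c$.

By (9) and concavity of the square root, $B\ge\alpha\rho_1+\theta\rho_0$. Using (10), then Lemma 7, then Lemma 5, we get
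$$\begin{aligned}
KB+\delta\bar u&\ge(1+\alpha\delta)(\alpha\rho_1+\theta\rho_0)+\delta(\gamma^{-1}-\gamma)\\
&=\alpha\big[K\rho_1+\delta(\gamma^{-1}-\gamma)\big]+\theta\big[\rho_0-\alpha\delta(\rho_1-\rho_0)+\delta(\gamma^{-1}-\gamma)\big]\\
&\ge2\alpha s+\theta\min\{2s,\psi(s)\}\ \ge\ \Gamma(c)/c.
\end{aligned}$$
We have proved
$$S(0)\le Kf(0)\le KV(0).\tag{15}$$
∎

*Proof of Theorem 1(ii).* Fix $s,\gamma_0\in(0,1]$. Take $C=H$ with $c=1/(1+s^2)$ and $\bar u=\gamma_0^{-1}-\gamma_0$. By (10), the number $\gamma$ in Lemma 6 is at most $\gamma_0$. So (9) gives
$$\alpha V(0)\le c\Big(\sqrt{\gamma_0^2+2s^2+s^4}+\bar u\Big).$$
For $a\ge0$, the bound $\ell m\ge\alpha$ gives
$$H(a)+\ell(a)\ge c\bar u+(1-c)\ell(a)+c\,m(a)\ge c\big(\bar u+2s\sqrt\alpha\big).$$
Thus $S(0)/V(0)$ is at least $\sqrt\alpha$ times the ratio in (1) at $(s,\gamma_0)$. Taking the supremum gives $R(0)\ge K\sqrt\alpha$.

Finally, the functions $c\varepsilon\log(1+e^{(\bar u-u)/\varepsilon})$ belong to $\mathcal C_0$ and are uniformly within $\varepsilon$ of $H$. Replacing $H$ by one of them changes $S(0)$ and $V(0)$ by at most $\varepsilon/\alpha$. Since $V(0)\ge g_0(0)>0$, the same bound holds over $\mathcal C_0$. ∎

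## Appendix B Proof of Theorem 3

Let $\nu=\alpha/\theta$, so that $\beta=\nu(1+\nu)/(1+2\nu)$. Rescaling the integral defining $I_k$ shows that $I_k(z)\asymp(1+z)^{-k-1-\nu}$ for $z\ge0$ and $k=-1,0$. Hence
$$g_a(x)\asymp(1+a)^{1+\nu}(1+a+x)^{-\nu},\qquad a,x\ge0.\tag{16}$$
By (7), $g_a(x)$ is nondecreasing in $a$, and $V\ge g_0$. For a given $C$, let $f$ be the function in (15).

*Proof of (i).* The function $d=f-f(0)g_0/g_0(0)$ vanishes at $0$ and at infinity, and $\mathcal L_0d\le0$. At a negative minimum we would have $\mathcal L_0d>0$, so $d\ge0$.

By (3), $\ell(0)^2=\alpha+\theta\ell'(0)\ge\frac12$. Thus $-g_0'(x)/g_0(x)=\alpha/\ell(\theta x)\le\sqrt2\,\alpha$, and
$$V(x)\ge f(x)\ge e^{-\sqrt2\alpha x}f(0)\ge e^{-\sqrt2\alpha x}S(0)/K.\tag{17}$$
Since $S(x)\le S(0)$, undoing the scaling proves (i). ∎

Part (i) implies (ii) and (iii) for $x\le1$, so assume $x>1$. Put $y=x^{\nu/(1+2\nu)}$. Then $1<y<x$ and
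$$y^{1+\nu}=(x/y)^\nu=x^\beta.$$

*Proof of (ii): upper bound.* If $C(0)\le\alpha g_0(x)$, then $S(x)\le2g_0(x)\le2V(x)$. Otherwise, by continuity and (16), there is $a>0$ with $C(a)=\alpha g_a(x)$. For this $a$ we have $S(x)\le2g_a(x)$.

Let $\eta=g_a(x)/g_a(0)$, so that $C(a)=\eta\ell(a)\ge\eta a$. Then
$$\mathcal L_u(\eta g_a)+C(u)=\eta(u-a)|g_a'|+C(u)\ge0.$$
This is clear for $u\ge a$. For $u<a$ it follows from $|g_a'|\le1$ and $C(u)\ge C(a)$. By (6), $V(x)\ge\eta g_a(x)$. Combining this with $V\ge g_0$ and (16),
$$\frac{S(x)}{V(x)}\le2\min\Big\{\frac1\eta,\frac{g_a(x)}{g_0(x)}\Big\}\lesssim\min\Big\{\Big(1+\frac x{1+a}\Big)^\nu,(1+a)^{1+\nu}\Big\}\lesssim x^\beta.$$
The last step uses the first term if $1+a\ge y$ and the second otherwise.

*Lower bound.* Take $c=x^{-\beta}$ and $C(u)=c(2y-u)^+$. If $a\le y$, then $C(a)\ge cy$. If $a\ge y$, then $g_a(x)\ge g_y(x)\asymp cy$. Thus $S(x)\gtrsim cy$.

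Now use the control $2y$ until the first time $\tau$ at which $X=y$, and the control $0$ afterward. No cost accrues before $\tau$. Optional stopping in (5) gives $\mathbb Ee^{-\alpha\tau}=g_{2y}(x)/g_{2y}(y)\asymp c$. Also $g_0(y)\asymp y^{-\nu}=cy$. Therefore
$$V(x)\le\mathbb Ee^{-\alpha\tau}\big(2cy/\alpha+g_0(y)\big)\lesssim c^2y,$$
and $R(x)\gtrsim1/c=x^\beta$. ∎

*Proof of (iii).* Let $u$ be admissible with $J(x,u)<\infty$. Then $\mathbb EL(t)<\infty$ for all $t$, and the state equation shows that $\hat u(t)=\mathbb Eu(t)$ is locally integrable. Let $T$ be the solution of
$$x-\int_0^Te^{\theta t}\hat u(t)\,dt=e^{\theta T}.$$
Consider the deterministic control equal to $\hat u$ before $T$ and to $a^*$ afterward. Its cost has three parts:

- The running cost before $T$ is at most $J(x,u)$, by Jensen's inequality.
- By (7), the idleness cost before $T$ is at most that of the zero control started at $e^{\theta T}$. The latter is $g_0(e^{\theta T})\lesssim e^{-\alpha T}$.
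- The cost after $T$ is at most $e^{-\alpha T}S(0)$.

Since $S(0)\ge g_0(0)$, we obtain $D(x)\lesssim J(x,u)+e^{-\alpha T}S(0)$.

Under the original control, put $Z=\mathbb E\int_0^Te^{-\theta(T-t)}dL(t)$. Then $\mathbb EX(T)=1+Z$, and the idleness cost before $T$ is at least $e^{-\alpha T}Z$. By (6), convexity of $f$, the bound $f'\ge-1$ and (17),
$$J(x,u)\ge e^{-\alpha T}\big(Z+f(1+Z)\big)\ge e^{-\alpha T}f(1)\gtrsim e^{-\alpha T}S(0).$$
Hence $D(x)\lesssim J(x,u)$. Taking the infimum over $u$ finishes the proof. ∎

## Appendix C Proof of Theorem 4

We return to the original units and use two results from [14]. Both hold for initially empty systems under the patience condition in Assumption 1.

**(a)** For a constant control $a\ge0$, $(\hat V_n,\hat L_n)$ converges weakly to the corresponding $(X,L)$ [14, Proposition 1]; see also [9, Theorem 4.10].

**(b)** Suppose that all $C_n$ equal one continuous nonnegative function of polynomial growth on $\mathbb R$, whose restriction to $[0,\infty)$ lies in $\mathcal C_0$. Then there are nonnegative feedback controls $u_n^*$ with $J_n(u_n^*)\to V(0)$ [14, Section 4].

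*Cost of the constant control.* Under $a^*$, let $\tau_r=\inf\{t:\hat L_n(t)>r\}$. The system is empty at $\tau_r$. The strong Markov property therefore gives $\mathbb Ee^{-\alpha\tau_r}=e^{-r\Phi_n}$ for some $\Phi_n>0$. Consequently,
$$\mathbb E\int_0^\infty e^{-\alpha t}d\hat L_n(t)=\frac1{\Phi_n},\qquad \alpha\,\mathbb E\int_0^\infty e^{-\alpha t}\big(\hat L_n(t)\wedge1\big)dt=\int_0^1e^{-r\Phi_n}dr.$$
The same formulas hold for $L$ with some $\Phi\in(0,\infty)$. The second functional is bounded and continuous, and its expectation is strictly decreasing in $\Phi_n$. So (a) implies $\Phi_n\to\Phi$, and hence $J_n(a^*)\to S(0)$.

*Lower bound for all controls.* Take $H\le C$ and $f$ from (15), rescaled to the original units. Then $f'(0)=-p$, $Kf(0)\ge S(0)$, $H(\bar u)=0$, and
$$\tfrac{\sigma^2}2f''+(u+\theta x)|f'|-\alpha f+H(u)\ge0.\tag{18}$$
Since $f''$ is bounded and uniformly continuous and $\mathbb Ev^2<\infty$, Taylor's formula gives, uniformly in $x$,
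$$\Delta_n(x):=n\,\mathbb E\big[f(x+v/\sqrt n)-f(x)\big]=\sqrt nf'(x)+\tfrac{\sigma^2}2f''(x)+o(1).$$

Write $\pi_n(x)=F_n(x/\sqrt n)$. In state $x$ and under action $u$, the drift of $f(\hat V_n)+p\hat L_n$ is
$$G_n(x,u)=(1-u/\sqrt n)(1-\pi_n(x))\Delta_n(x)-\sqrt nf'(x).$$
This includes $x=0$, because $f'(0)=-p$. We claim that, for some $\varepsilon_n\to0$,
$$G_n(x,u)+C_n(u)-\alpha f(x)\ge-\varepsilon_n\qquad(x\ge0,\ 0\le u\le\sqrt n).\tag{19}$$

Since $\Delta_n\le0$, $G_n$ is nondecreasing in $u$. Also $C_n(u)\ge H(u\wedge\bar u)-o(1)$ uniformly in $u\ge0$. It therefore suffices to prove (19) for $u\le\bar u$, with $H$ in place of $C_n$. Uniformly for such $u$ and all $x$,
$$G_n=\big(\sqrt n\,\pi_n+u(1-\pi_n)\big)|f'|+(1-u/\sqrt n)(1-\pi_n)\tfrac{\sigma^2}2f''+o(1).$$
Fix $M>0$. On $x\le M$, Assumption 1 and (18) give $G_n+H-\alpha f\ge-o(1)$. On $x>M$, both main terms of $G_n$ are nonnegative, so $G_n+H-\alpha f\ge-\alpha f(M)-o(1)$. Since $f(M)\to0$ as $M\to\infty$, (19) follows.

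The function $f$ is bounded and the arrival intensity is at most $n$. Dynkin's formula and (19) thus give $J_n(u_n)\ge f(0)-\varepsilon_n/\alpha$ for every control. Hence $\liminf_nJ_n^*\ge S(0)/K>0$, which proves the bound.

*Sharpness.* Take $F_n(t)=1-e^{-\theta t}$, and let every $C_n$ be one of the smooth costs from the proof of Theorem 1(ii). By (b),
$$\liminf_{n\to\infty}\frac{J_n(a^*)}{J_n^*}\ge\frac{S(0)}{V(0)}.$$
By that proof, the right side can be made arbitrarily close to $K$. ∎
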